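# Local Minima and Cuts in Minimizing the Product of Several Random Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimization of a product of $p$ linear functions whose coefficients are independent and uniform on $[0,1]$, with $p\ge2$ fixed. On every polyhedron in $R^n_+\setminus\{0\}$, the expected number of local minima is $O(n^{(p-1)/2})$, and this order is attained. The outer approximation method of Kuno, Yajima and Konno makes $O(n^{(p-1)/2}\log(1/\epsilon))$ cuts in expectation for $\epsilon\le1/2$.

For their test problems, taken with $m$ independent uniform constraints and $\log m\asymp\log n$, we find the asymptotic optimal value and the asymptotic expected number of local minima. For $\exp(-(\log n)^{(p-1)/2})\le\epsilon\le1/2$, we also find the order of the number of cuts, with high probability. It equals the order of the least number of weighted-sum subproblems that prove $\epsilon$-optimality, although a single subproblem already gives an asymptotically optimal solution.

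**Key words.** Linear multiplicative programming, outer approximation method, average-case analysis, local minima, random linear program.

## 1. Introduction

This paper is concerned with the typical behavior of the problem

$$\text{minimize}\quad F(x)=\prod_{j=1}^p c_j\cdot x\qquad\text{subject to}\quad x\in X, \tag{1.1}$$

where $X\subset R^n_+\setminus\{0\}$ is a nonempty polyhedron and the costs $c_{ji}$ are independent and uniform on $[0,1]$. Kuno, Yajima and Konno [14] reduced the minimization of such a product to a master problem in $p$ weights, and solved it by an outer approximation method, OAM. Their linear test problems have

$$X=\{x\ge0\mid Ax\ge b\},\qquad A\in R^{m\times n}, \tag{1.2}$$

with all data drawn at random from $[0,100]$. We take the data to be independent and uniform, and rescale them to $[0,1]$. This changes neither $X$ nor the run of OAM.

It was observed in [14] that the number of cuts grows only slowly with $(m,n)$. We ask how nonconvex these random problems are. How many local minima do they have, and at what rate does the number of cuts grow?

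Minimizing a product of two positive affine functions over a polytope is NP-hard [16]. For fixed $p$ there are approximation schemes polynomial in $1/\epsilon$ [17]. The probabilistic bounds known to us restrict the feasible set. The pivot bound in [13] concerns two factors and random constraints. The smoothed bound in [12] concerns integral polytopes with polynomially bounded coordinates. For 0–1 polytopes, the bounds on Pareto optima that began with [3] give $O(n^{2(p-1)})$ local minima in expectation [18].

In Section 2, we express the numbers of local minima and of cuts through the master problem. In Section 3, we prove that (1.1) has $O(n^{(p-1)/2})$ local minima in expectation, however many vertices or facets $X$ has, and that the exponent is sharp. In Section 4, we solve the subproblems of (1.2) asymptotically, assuming $\log m\asymp\log n$. Under this assumption, Section 5 shows that:

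* the optimal value is asymptotic, in probability, to an explicit multiple of $(\log m)/n$;
* the expected number of local minima is asymptotic to an explicit multiple of $(\log n)^{p-1}(\log m)^{(p-1)/2}$;
* with high probability, for $\exp(-(\log n)^{(p-1)/2})\le\epsilon\le1/2$, the number of cuts has order

$$(\log n)^{p-1}\left(\epsilon+\sqrt{\frac{\log\log n}{\log n}}\right)^{-(p-1)/2}.$$

Several of our tools come from elsewhere. Lemma 2.1 is a formula of Kac–Rice type [1]. Bounding an algorithm by the size of near-optimal sets is standard [19], as is conditioning on part of the random costs [3, 18]. The description of many random rows by a Cramér transform goes back to [9]; see [2] for the value of a different random linear program. The stationarity of random points near a corner in logarithmic coordinates appears in [6]. In [10], optima of random combinatorial problems are shown to be governed by the product of the cost budgets.

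## 2. The Master Problem in Logarithmic Coordinates

Put $d=p-1$. The symbols $C$, $\lesssim$ and $\asymp$ involve constants depending only on $p$ and on parameters declared to be fixed. The Euclidean norm is $|\cdot|$. Exponentials and logarithms of vectors are taken coordinatewise.

Let $f(x)=(c_1\cdot x,\dots,c_p\cdot x)$, $g(y)=(\prod_jy_j)^{1/p}$ and $F^*=\min_XF$. Almost surely all costs are positive, so the minima below exist even when $X$ is unbounded. The subproblem $\mathrm P(\xi)$ of [14] is the linear program

$$h(\xi)=\min\{\xi\cdot f(x)\mid x\in X\},\qquad \xi\ge0,$$

and the master problem minimizes the concave function $h$ subject to $\prod_j\xi_j\ge1$.

Let $T=\{t\in R^p\mid\sum_jt_j=0\}$, with its $d$-dimensional Euclidean volume. For $t,s\in T$ and $y>0$ define

$$H(t)=\log\frac{h(e^t)}p,\qquad D(s)=\log\Big(\frac1p\sum_je^{s_j}\Big),\qquad \tau(y)=\Big(\log\frac{g(y)}{y_j}\Big)_{j}\in T .$$

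Then

$$e^t\cdot y=p\,g(y)\,e^{D(t-\tau(y))},\qquad \min(|s|^2,|s|)\lesssim D(s)\le|s|^2 . \tag{2.1}$$

Thus $H_*=\min H=p^{-1}\log F^*$, and $H$ is 1-Lipschitz. Write $\Delta=H-H_*$.

The cost vector of $\mathrm P(e^t)$ is $w=w(t)=\sum_je^{t_j}c_j$. Let $x(t)$ be its lexicographically least optimal vertex, and put $s(t)=t-\tau(f(x(t)))$. By (2.1),

$$D(s(t))\le\Delta(t),\qquad H(t')\le H(t)+D(s(t)+t'-t). \tag{2.2}$$

Hence there is a power of two $\kappa\ge p$, depending only on $p$, such that

$$\Delta(t)\le\delta\le1,\quad |t'-t|\le\sqrt\delta\quad\Longrightarrow\quad\Delta(t')\le\kappa\delta . \tag{2.3}$$

We also fix a power of two $\bar\delta\le1$ such that $D(s)\le\bar\delta$ implies $|s|\le1/3$.

Let $N$ be the number of local minimizers of (1.1), and let $B_r$ be the ball of radius $r$ in $T$.

**LEMMA 2.1.** *For a fixed $X$, and also for the random set (1.2),*

$$EN=\lim_{r\to0}\frac1{\operatorname{vol}B_r}\int_TP(|s(t)|\le r)\,dt .$$

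*Proof.* Condition on $X$. The first and second derivatives of $\log F$ along an edge direction $v$ are

$$\sum_j\frac{c_j\cdot v}{c_j\cdot x}\qquad\text{and}\qquad-\sum_j\Big(\frac{c_j\cdot v}{c_j\cdot x}\Big)^2 .$$

Almost surely the second is negative, so all local minimizers are vertices. At a fixed vertex the first is a nonzero rational function of the costs, so almost surely it does not vanish.

The gradient of $\log F$ at $x$ is a positive multiple of $w(\tau(f(x)))$. Each vertex $x$ is therefore of one of two kinds. Either it is a local minimizer and the unique optimum of $\mathrm P(e^t)$ for all $t$ near $\tau(f(x))$, or it is not a local minimizer and is optimal for no such $t$. Thus $\operatorname{vol}\{t\mid|s(t)|\le r\}/\operatorname{vol}B_r=N$ for small $r$. This ratio never exceeds the number of vertices, so dominated convergence applies. □

We next recall OAM. Let $x^j$ minimize $f_j$ on $X$, and put

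$$\bar\xi_j=\frac{\min_lg(f(x^l))}{f_j(x^j)},\qquad \Xi_0=\Big\{\xi\ \Big|\ 1\Big/\prod_{l\ne j}\bar\xi_l\le\xi_j\le\bar\xi_j\ \text{ for all }j\Big\}.$$

Given $0<\epsilon\le1/2$, let $\epsilon'=-p^{-1}\log(1-\epsilon)$, which lies in $[\epsilon/p,2\epsilon/p]$. Iteration $k$ finds a minimizer $\xi^k$ of $h$ on $\Xi_k$. Write $\xi^k=e^{-\delta_k}e^{t^k}$ with $t^k\in T$. The method stops if $\delta_k\le\epsilon'$. Otherwise it forms $\Xi_{k+1}$ by adding the tangent cut

$$\sum_je^{-t^k_j}\xi_j\ge p .$$

Let $K_\epsilon$ be the number of cuts, under any rule for ties.

Call a finite set $\mathcal S\subset R^p_+$ an *$\epsilon$-certificate* if every $y>0$ satisfying $\xi\cdot y\ge h(\xi)$ for all $\xi\in\mathcal S$ has $\prod_jy_j\ge(1-\epsilon)F^*$. A method that proves $\epsilon$-optimality from subproblem values alone must solve all the subproblems of such a set. The following standard subdivision scheme produces one.

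**ALGORITHM SUB**

*Step 0.* Compute $\Xi_0$. Cover $\{t\in T\mid e^t\in\Xi_0\}$ by grid cubes of diameter $r$, where $2\kappa r^2=\bar\delta$.

*Step 1.* Evaluate $H$ at the centers of the cubes. If $r^2\le\epsilon'$, return $x(t)$ for the best center $t$.

*Step 2.* Discard each cube whose center value exceeds the least one by more than $r^2$. Split each remaining cube into $2^d$ cubes, halve $r$, and return to Step 1. □

Let $c_{\min}$ be the least cost coefficient. Put

$$L=1+\log(1/c_{\min}),\qquad V(\delta)=\delta^{-d/2}\operatorname{vol}\{t\mid\Delta(t)\le\delta\}.$$

**LEMMA 2.2.** *If $\Delta(t)\le1$, then $|t|\lesssim L$. SUB returns a point $x$ with $(1-\epsilon)F(x)\le F^*$, and the weights it uses form an $\epsilon$-certificate. Both $K_\epsilon$ and the number of subproblems solved by SUB are at most*

$$CL^d+C\sum_{\epsilon\le\delta\le\bar\delta}V(\delta), \tag{2.4}$$

*where $\delta$ ranges over powers of two.*

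*Proof.* We have $c_{\min}\|x\|_1\le f_j(x)\le\|x\|_1$. This gives $\Delta(t)\ge\max_jt_j-\log(p/c_{\min})$, which proves the first claim. It also gives $c_{\min}\le\bar\xi_j\le c_{\min}^{-2}$, so $|\log\xi|\lesssim L$ on $\Xi_0$.

Suppose that OAM cuts at iteration $k$. Since $\Xi_k$ contains an optimum of the master problem [14, Corollary 2.2], we have $\Delta(t^k)\le\delta_k$. Since $\xi^k$ satisfies the earlier cuts,

$$|t^k-t^i|^2\ge D(t^k-t^i)\ge\delta_k\qquad(i<k).$$

By packing, $O(L^d)$ cuts have $\delta_k>\bar\delta/\kappa$. For a power of two $\delta\le\bar\delta/\kappa$, packing and (2.3) show that $O(V(\kappa\delta))$ cuts have $\delta/2<\delta_k\le\delta$. Every cut has $\kappa\delta_k>\epsilon$. This proves (2.4) for OAM.

For SUB, let $y>0$ satisfy $g(y)\le e^{H_*}$ and $\xi\cdot y\ge h(\xi)$ for all weights used, including the unit vectors of Step 0. An optimal outcome $f(x)$ is such a point. Then $e^{\tau(y)}\in\Xi_0$. By (2.1), a current cube containing $\tau(y)$ has center value at most

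$$\log g(y)+r^2\le H_*+r^2,$$

so it is not discarded. At the last stage this gives $\log g(y)\ge H_*-\epsilon'$, and shows that the best center value is at most $H_*+\epsilon'$. These are the two claims on correctness.

Finally, a cube that is split has $\Delta\le2r^2$ at its center. By (2.3), there are $O(V(2\kappa r^2))$ such cubes at each stage. □

## 3. Random Costs on an Arbitrary Polyhedron

Fix $t\in T$, and put $\mu=\min_je^{t_j}$ and $W=\sum_je^{t_j}$. The vectors $u_i=(e^{t_j}c_{ji})_j$ are independent and uniform on a box of volume one. The coordinates of $u_i$ sum to $w_i$. Hence

$$P(w_i\le v)\le v^p/p!,\qquad\text{with equality for }0\le v\le\mu. \tag{3.1}$$

The main observation is that $x(t)$ depends on the $u_i$ only through their sums. Given $X$ and $w$, the $u_i$ remain independent and uniform on slices of the box. Define

$$\omega_i=\frac{w_ix_i(t)}{w\cdot x(t)},\qquad \zeta=\sum_i\omega_i\frac{u_i}{w_i}.$$

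Then $\omega$ is a probability vector determined by $(X,w)$. The number $\zeta_j$ is the share of the $j$th factor in $h(e^t)$, so

$$\zeta_j=e^{s_j(t)}\Big/\sum_le^{s_l(t)}. \tag{3.2}$$

Let

$$J=\{i\mid w_i\le4p\mu\},\qquad \gamma_i=1-w_i/W,\qquad \Gamma=\sum_{i\in J}\omega_i\gamma_i^{-d},$$

and let $k_t$ be the number of $i\in J$ with $x_i(t)>0$.

**LEMMA 3.1.** *For $r\le1/3$,*

$$P(|s(t)|\le r\mid X,w)\lesssim r^dk_t^{d/2}\,\Gamma .$$

*With $q=1+1/(2d)$ we have $E\Gamma^q\lesssim1$. If $W\ge8p\mu$, then $\Gamma\le2^d$ and*

$$P(|s(t)|\le r)\lesssim r^d\big((n\mu^p)^{d/2}+(n\mu^p)^{1/2}\big). \tag{3.3}$$

*Proof.* If $|s(t)|\le1/3$, then every $\zeta_j\ge1/(2p)$. For an index $j$ with $e^{t_j}=\mu$, we have $\zeta_j\le\sum_{i\in J}\omega_i+1/(4p)$. The conditional probability is therefore zero unless

$$\sum_{i\in J}\omega_i\ge\frac1{4p}, \tag{3.4}$$

which we now assume.

Let $\rho_i=\min(w_i,\mu,W-w_i)$. If every facet of the box is moved inward by $\rho_i/(2p)$, the smaller box still has a point with coordinate sum $w_i$. So the $i$th slice contains a $d$-dimensional ball of radius $\rho_i/(2p)$.

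The uniform distribution on a $d$-dimensional convex body has, in each direction, standard deviation at least a constant times the width. To see this, consider the two copies of the body shrunk by $1/4$ toward its extreme points in that direction. Moreover, $\rho_i/w_i\ge\gamma_i/(4p)$ for $i\in J$. Thus the conditional variance of $\zeta$ in every unit direction of $T$ is at least a constant times

$$\sum_{i\in J}\omega_i^2\gamma_i^2\ge\frac1{k_t}\Big(\sum_{i\in J}\omega_i\gamma_i\Big)^2 .$$

The conditional density of $\zeta$ is log-concave, and a log-concave density in dimension $d$ with covariance $\Sigma$ is at most $C(\det\Sigma)^{-1/2}$ [15]. By Jensen's inequality and (3.4), this density is $O(k_t^{d/2}\Gamma)$. By (3.2), the event $|s(t)|\le r$ confines $\zeta$ to a ball of radius $O(r)$. This proves the first claim.

If $W\ge8p\mu$, then $\gamma_i\ge1/2$ on $J$, so $\Gamma\le2^d$. By (3.1), $|J|$ is binomial with mean $O(n\mu^p)$. The bound $Ek_t^{d/2}\le(E|J|^d)^{1/2}$ gives (3.3).

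Suppose instead that $W<8p\mu$, so that $W<8p$. Reflecting the box and using (3.1) gives $P(\gamma_i\le\gamma)\lesssim\gamma^p$. Since $dq<p$, we have $E\gamma_i^{-dq}\lesssim1$.

Fix $X$ and all $w_l$ with $l\ne i$. As $w_i$ increases, the optimal $x_i$ does not increase and the optimal value does not decrease. Thus $\omega_i/w_i$ is nonincreasing in $w_i$, while $\gamma_i^{-dq}$ is increasing. Chebyshev's inequality for oppositely monotone functions, applied to the law of $w_i$ weighted by $w_i$, yields

$$E[\omega_i\gamma_i^{-dq}]\le E\omega_i\cdot\frac{E[w_i\gamma_i^{-dq}]}{Ew_i}\lesssim E\omega_i .$$

Here we used $w_i\le W=2Ew_i$. Since $\Gamma^q\le\sum_i\omega_i\gamma_i^{-dq}$, summing over $i$ completes the proof. □

**LEMMA 3.2.** *Suppose that $w_i\le\mu$ on the support of $x(t)$. The density of $s(t)$ given $(X,w)$ is continuous at $0$. As $\|\omega\|_\infty/|\omega|\to0$, its value there is*

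$$(1+o(1))\left(\frac{p+1}{2\pi p|\omega|^2}\right)^{d/2}.$$

*Proof.* Each $u_i/w_i$ that enters $\zeta$ is uniform on the whole unit simplex. Its covariance on $T$ is $1/(p(p+1))$ times the identity. By Lindeberg's theorem, $(\zeta-\mathbf 1/p)/|\omega|$ converges in distribution to the Gaussian with that covariance. Log-concave densities that converge in distribution to a continuous density converge uniformly [7, Proposition 2]. Finally, the map $s\mapsto\zeta$ in (3.2) has Jacobian $p^{-d}$ at $0$. □

**THEOREM 3.3.** *For every nonempty polyhedron $X\subset R^n_+\setminus\{0\}$ and every $0<\epsilon\le1/2$,*

$$EN\lesssim n^{(p-1)/2},\qquad EK_\epsilon\lesssim n^{(p-1)/2}\log(1/\epsilon).$$

*The second bound also holds for the number of linear programs solved by SUB. For every $n$, some such polyhedron has $EN\asymp n^{(p-1)/2}$.*

*Proof.* The set of $t$ with $W<8p\mu$ is bounded. On it we use Lemma 3.1 with $k_t\le n$. Elsewhere we use (3.3) and $\mu\le e^{-|t|/C}$. This gives

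$$\int_TP(|s(t)|\le r)\,dt\lesssim r^dn^{d/2}\qquad(r\le1/3).$$

Lemma 2.1 now bounds $EN$. By (2.2), $EV(\delta)\lesssim n^{d/2}$ for $\delta\le\bar\delta$. Also $EL^d\lesssim(\log2n)^d\lesssim n^{d/2}$, so Lemma 2.2 gives the bounds for both algorithms.

For the last claim, let $\alpha=e^{-p}/(2\,p!)$ and

$$X=\Big\{x\in[0,1]^n\ \Big|\ \sum_ix_i=\lceil\alpha n\rceil\Big\}.$$

Then $x(t)$ selects the $\lceil\alpha n\rceil$ smallest $w_i$. Let $|t|\le1$. By (3.1), with probability tending to one, all selected $w_i$ are at most $1/e\le\mu$ and at least half of them exceed a positive constant. In that case $\|\omega\|_\infty\lesssim1/n$ and $|\omega|^2\asymp1/n$. Lemmas 2.1 and 3.2 and Fatou's lemma give $EN\gtrsim n^{d/2}$ for large $n$. For bounded $n$, use $N\ge1$. □

## 4. The Subproblems of the Test Problem

From now on $X$ is given by (1.2), with all data independent and uniform on $[0,1]$. We let $n\to\infty$, with $\log m/\log n$ confined to a fixed compact subset of $(0,\infty)$. "With high probability" means with probability tending to one. Put

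$$\ell=\log m,\qquad \sigma=\sqrt{(\log\ell)/\ell}.$$

For $z>0$ define

$$I(z)=\sup_{\theta\ge0}\Big(-\theta z-\log\int_0^1e^{-\theta a}\,da\Big),\qquad \beta(z)=-zI'(z).$$

Both functions vanish for $z\ge1/2$. For $z<1/2$ the maximizing $\theta$ satisfies

$$z=\frac1\theta-\frac1{e^\theta-1},\qquad I'(z)=-\theta,\qquad \beta(z)=1-\frac\theta{e^\theta-1}.$$

Thus $\beta$ is nonincreasing, $0\le\beta<1$, and $I(z)\le\log(1/(2z))$ for $z\le1/2$. The derivative $d\beta/d\log z$ has finite limits as $\theta\to0$ and as $\theta\to\infty$. Consequently

$$v\mapsto I(e^v)\ \text{ is convex, with Lipschitz derivative }-\beta(e^v). \tag{4.1}$$

Define

$$M_1=\int_0^{1/2}I(z)z^d\,dz,\qquad M_2=\int_0^{1/2}I(z)^2z^d\,dz,\qquad M_3=\int_0^{1/2}\beta(z)^2z^d\,dz .$$

Integration by parts gives $\int_0^{1/2}\beta(z)z^d\,dz=pM_1$. Let

$$\lambda_0=\Big(\frac{d!\,\ell}{M_1n}\Big)^{1/p},\qquad R=-\log(C_1\lambda_0),\qquad T_0=\{t\in T\mid\min_jt_j\ge-R\},$$

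where $C_1\ge4$ is a constant chosen in Lemma 4.2. The simplex $T_0$ has volume

$$\operatorname{vol}T_0=\frac{\sqrt p}{d!}(pR)^d\sim\frac{\sqrt p}{d!}(\log n)^d . \tag{4.2}$$

Call a random cost vector $w$ *regular* if it is independent of $(A,b)$ and has independent, identically distributed coordinates with $P(w_i\le v)=v^p/p!$ for $0\le v\le C_1\lambda_0$. By (3.1), $w(t)$ is regular for $t\in T_0$.

Write

$$S(\lambda)=\sum_iI(w_i/\lambda),\qquad \ell_\lambda=\ell(\lambda/\lambda_0)^p .$$

If $w$ is regular, $\lambda\le C_1\lambda_0$ and $|y|\le1/2$, then

$$\begin{aligned}\log Ee^{yS(\lambda)}&=n\log\Big(1+\frac{\lambda^p}{d!}\int_0^{1/2}(e^{yI(z)}-1)z^d\,dz\Big)\\&=\ell_\lambda\Big(y+\frac{M_2}{2M_1}y^2+O\big(|y|^3+y^2\ell_\lambda/n\big)\Big).\end{aligned} \tag{4.3}$$

In particular, for large $n$, we have $|S(\lambda)-\ell_\lambda|\le\ell_\lambda/2$ except with probability $2e^{-\ell_\lambda/C}$, where $C$ depends only on $p$.

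**LEMMA 4.1.** *Fix $w>0$ and $\lambda>0$. With probability at least $1-me^{-S(\lambda)}$, we have $\min_Xw\cdot x\le\lambda$, and every minimizer is supported on $\{i\mid w_i\le\lambda\}$.*

*Proof.* We may assume $S(\lambda)>0$. Put $z_i=w_i/\lambda$, $\theta_i=-I'(z_i)$ and $x^\circ=\theta/(\theta\cdot z)$. Then $w\cdot x^\circ=\lambda$. For a row $a$ of $A$, Chernoff's bound gives

$$P(a\cdot x^\circ<1)\le e^{\theta\cdot z}\prod_iEe^{-\theta_ia_i}=e^{-S(\lambda)}.$$

So $Ax^\circ\ge\mathbf 1\ge b$ with the stated probability. All entries of $A$ are at most one. Hence replacing the component $x_ie_i$ of a feasible point by $x_ix^\circ$ preserves feasibility. If $x_i>0$ and $w_i>\lambda$, it also lowers the cost. □

**LEMMA 4.2.** *If $C_1$ is large enough, then for each $t\in T$ there is a random variable $Z_t\ge0$ with $EZ_t\lesssim1/n$ such that*

$$P(|s(t)|\le r\mid X,w)\lesssim r^d(\ell^{d/2}+Z_t)\qquad(r\le1/3).$$

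*Proof.* By (3.1), (4.3) and Lemma 4.1 with $\lambda=C_1\lambda_0$, we can choose $C_1$ so that the following hold outside an event $\mathcal B$ of probability at most $n^{-(2d+1)(d/2+1)}$:

* only $O(\ell)$ indices have $w_i\le4pC_1\lambda_0$;
* if $t\in T_0$, then $w_i\le C_1\lambda_0\le\mu$ on the support of $x(t)$.

If $t\notin T_0$, then $\mu<C_1\lambda_0$ and $W\ge1\ge8p\mu$. In both cases, $k_t\lesssim\ell$ and $\Gamma\le2^d$ outside $\mathcal B$. Take $Z_t=n^{d/2}\Gamma\,1_{\mathcal B}$, and apply Lemma 3.1 and Hölder's inequality. □

The next lemma reduces the random linear program to a scalar equation. Let $\Lambda$ be the unique solution of $S(\Lambda)=\ell$. Put

$$B=\sum_i\beta(w_i/\Lambda),\qquad \omega^\circ_i=\beta(w_i/\Lambda)/B .$$

**LEMMA 4.3.** *Fix $Q>0$ and let $w$ be regular. With probability at least $1-\ell^{-Q}$, every minimizer $x$ of $w\cdot x$ on $X$ is supported on $\{i\mid w_i\le4\lambda_0\}$, and the vector $\omega_i=w_ix_i/(w\cdot x)$ satisfies*

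$$\Big|\log\frac{w\cdot x}\Lambda\Big|\lesssim\sigma^2,\qquad\|\omega\|_\infty\lesssim\sigma^2,\qquad\|\omega-\omega^\circ\|_1\lesssim\sigma . \tag{4.4}$$

*Moreover, $\ell|\omega|^2\to M_3/(p^2M_1)$ in probability, uniformly over regular laws.*

*Proof.* Let $U=\{i\mid w_i\le2\Lambda\}$. By (4.3) and binomial tail bounds, except with probability $e^{-\ell/C}$,

$$\lambda_0/2\le\Lambda\le2\lambda_0,\qquad|U|\lesssim\ell,\qquad B\asymp\ell .$$

For the lower bound on $B$, count the indices with $w_i\le\lambda_0/8$. Condition on such a $w$.

By (4.1), $S(\Lambda e^u)\ge\ell+Bu$. Apply Lemma 4.1 with $\lambda=\Lambda e^u$, where $u$ is a large constant times $\sigma^2$. Except with probability $\ell^{-Q-1}$, every minimizer $x$ is supported on $U$ and

$$w\cdot x\le\Lambda e^{C\sigma^2}. \tag{4.5}$$

For the opposite inequality we use two published results.

(a) With probability at least $1-1/m$, a sample of $m$ independent points in $R^k$ meets every open halfspace of probability at least $Ck(\log m)/m$, where $C$ is absolute [4].

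(b) Let $\Lambda^*$ be the Cramér transform of a log-concave probability measure. If $z$ lies in a closed halfspace of measure $G$, then

$$\Lambda^*(z)\ge(1-\eta)\log(1/G)+\log(\eta/2)$$

for every $0<\eta<1$ [5, Theorem 1.1].

Apply (a) to the rows of $(A,b)$, with $A$ restricted to the columns in $U$. No row violates the feasible point $x$. So a fresh row $(a,b_0)$ has $P(a\cdot x<b_0)\lesssim\ell^2/m$, and hence

$$P(a\cdot x\le1-1/\ell)\lesssim\ell^3/m .$$

For the uniform measure on $[0,1]^U$ and $z\in(0,1/2]^U$, we have $\Lambda^*(z)=\sum_iI(z_i)$. Thus (b) with $\eta=1/\ell$ gives

$$\sum_{i\in U}I(z_i)<\ell-5\log\ell\quad\Longrightarrow\quad z\cdot x>1-1/\ell . \tag{4.6}$$

Replacing $z_i$ by $\min(z_i,1/2)$ extends (4.6) to all $z>0$.

Let $v\in R^U$ satisfy $|v|^2\lesssim\log\ell$. Put

$$z_i=\frac{w_i}\Lambda e^{u-v_i},\qquad u=\omega^\circ\cdot v+C'\sigma^2 .$$

By (4.1),

$$\sum_{i\in U}I(z_i)\le\ell-BC'\sigma^2+O(\ell u^2+|v|^2).$$

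Since $|\omega^\circ|^2\le1/B$, the error term is $O(\log\ell)$, with a constant independent of $C'$ once $n$ is large. So (4.6) applies when $C'$ is a large constant.

Taking $v=0$ and using (4.5) proves the first estimate in (4.4). For general $v$, (4.5) and (4.6) give

$$\sum_i\omega_ie^{-v_i}\ge1-\omega^\circ\cdot v-C\sigma^2 .$$

The choice $v=e_i$ gives $\omega_i\lesssim\sigma^2$. The choice $v_i=\sigma\operatorname{sign}(\omega_i-\omega_i^\circ)$, together with $e^{-v_i}\le1-v_i+\sigma^2$, gives $\sigma\|\omega-\omega^\circ\|_1\lesssim\sigma^2$. This proves (4.4).

It follows that $|\omega-\omega^\circ|^2\lesssim\sigma^3=o(1/\ell)$. By (4.3), $\Lambda/\lambda_0\to1$ in probability. Chebyshev's inequality and the monotonicity of $\beta$ then give

$$\frac B\ell\to p,\qquad\frac1\ell\sum_i\beta(w_i/\Lambda)^2\to\frac{M_3}{M_1}$$

in probability. This proves the last claim. □

We can now show that the master objective is nearly constant on $T_0$. Put

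$$H_0=\log(\lambda_0/p),\qquad a_*=\sqrt{2dM_2/(p^2M_1)} .$$

**LEMMA 4.4.** *For each fixed $a>0$, uniformly in $t\in T$,*

$$P(H(t)\le H_0-a\sigma)\le\ell^{-da^2/a_*^2+o(1)} . \tag{4.7}$$

*For each fixed $0<a<a_*$, with high probability,*

$$H_0-C\sigma\le H_*\le H_0-a\sigma,\qquad\max_{T_0}\Delta\lesssim\sigma . \tag{4.8}$$

*Proof.* Let $w$ be regular and $\lambda=\lambda_0e^{-a\sigma}$, so that $\ell-\ell_\lambda\sim pa\sigma\ell$. By (4.3), for every fixed real $u$,

$$\frac1{\log\ell}\log Ee^{u\sigma(S(\lambda)-\ell_\lambda)}\to\frac{M_2u^2}{2M_1}. \tag{4.9}$$

The Gärtner–Ellis theorem [8, Section 2.3], applied to $(S(\lambda)-\ell_\lambda)/(\sigma\ell)$ at speed $\log\ell$, gives

$$P(\Lambda\le\lambda)=P(S(\lambda)\ge\ell)=\ell^{-da^2/a_*^2+o(1)} . \tag{4.10}$$

The same estimate holds for $P(\Lambda\ge\lambda_0e^{a\sigma})$. Lemma 4.3, with $Q$ large, transfers both upper bounds to $H(t)$ for $t\in T_0$. For any other $t$, (3.1) allows us to couple $w(t)$ with a regular vector $\tilde w\le w(t)$. The optimal value is monotone in the costs, so (4.7) holds for all $t$.

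With high probability $L\lesssim\ell$, and then $H$ attains its minimum in a ball of radius $O(\ell)$ by Lemma 2.2. This ball and $T_0$ have $1/\ell$-nets of size $O(\ell^{2d})$. A union bound with a large $a$, and the Lipschitz property of $H$, give $H_*\ge H_0-C\sigma$ and $\max_{T_0}H\le H_0+C\sigma$.

It remains to bound $H_*$ from above. Let $a<a_*$ and keep $\lambda=\lambda_0e^{-a\sigma}$. Choose a set $\mathcal T\subset T_0$ of order $(\ell/\log\ell)^d$ points, with mutual distances greater than $\log\ell$ in the maximum norm. For $t\in\mathcal T$, let $S'_t$ be the sum of $I(w_i(t)/\lambda)$ over those $i$ with $e^{t_j}c_{ji}\ge\lambda/\ell$ for all $j$.

Given $w_i(t)=\lambda z$ with $z\le1/2$, index $i$ is omitted with probability at most $p^2/(\ell z)$. This changes (4.3) by $O(|y|)$. Hence (4.9) holds for $S'_t$, and $P(S'_t\ge\ell)$ has the value in (4.10).

A column contributing to $S'_t$ has $\lambda/\ell\le e^{t_j}c_{ji}\le\lambda/2$ for all $j$, so it contributes for at most one $t\in\mathcal T$. A nonnegative random vector with at most one nonzero entry is negatively associated. This property passes to sums of independent vectors [11]. Therefore

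$$P(S'_t<\ell\text{ for all }t\in\mathcal T)\le\big(1-\ell^{-da^2/a_*^2+o(1)}\big)^{|\mathcal T|}\to0 .$$

So $\Lambda\le\lambda$ for some $t\in\mathcal T$. With high probability, the conclusion of Lemma 4.3 holds at all points of $\mathcal T$ at once. Thus $H_*\le H_0-a\sigma+O(\sigma^2)$. Since $a<a_*$ was arbitrary, (4.8) follows. □

## 5. Optimal Value, Local Minima and Cuts of the Test Problem

The assumptions of Section 4 remain in force: $p$ is fixed, the data are independent and uniform, and $\log m\asymp\log n$.

**THEOREM 5.1.** *With high probability,*

$$F^*=\frac{(p-1)!}{p^pM_1}\cdot\frac{\log m}n\cdot\big(1-\Theta(\sigma)\big),$$

*and every optimal solution $x$ of the single linear program $\mathrm P(1,\dots,1)$ satisfies $F(x)\le(1+C\sigma)F^*$.*

*Proof.* We have $F^*=e^{pH_*}$. By (2.1), $F(x)\le e^{pH(0)}$. Since $0\in T_0$, both claims follow from (4.8). □

**THEOREM 5.2.** *The expected number of local minima satisfies*

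$$EN\sim\frac{\sqrt p}{(p-1)!}\left(\frac{p(p+1)M_1}{2\pi M_3}\right)^{(p-1)/2}(\log n)^{p-1}(\log m)^{(p-1)/2}.$$

*Proof.* We use Lemma 2.1. For $t\notin T_0$, write $\mu=e^{-R-u}$ with $u>0$. Then $n\mu^p\lesssim\ell e^{-pu}$. By (3.3), the contribution of $T\setminus T_0$ is at most

$$C\ell^{d/2}\int_0^\infty(R+u)^{d-1}e^{-pu/2}\,du\lesssim\ell^{3d/2-1}.$$

Let $t\in T_0$. By Lemmas 3.2 and 4.3, outside an event of probability $o(1)$ determined by $(X,w)$, the conditional density of $s(t)$ at $0$ is

$$(1+o(1))\left(\frac{p(p+1)M_1\ell}{2\pi M_3}\right)^{d/2}.$$

Both error terms are uniform in $t$. Lemma 4.2 shows that the exceptional event contributes $o(\ell^{d/2})$ per unit volume. It also supplies the domination needed to let $r\to0$. Multiplying by (4.2) proves the theorem. □

**THEOREM 5.3.** *With high probability, simultaneously for all $\epsilon$ with*

$$\exp\big(-(\log n)^{(p-1)/2}\big)\le\epsilon\le1/2,$$

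*the number of cuts of OAM, the number of subproblems solved by SUB, and the least size of an $\epsilon$-certificate all have order*

$$(\log n)^{p-1}(\epsilon+\sigma)^{-(p-1)/2}. \tag{5.1}$$

*The lower bounds hold for all $0<\epsilon\le1/2$.*

*Proof. Upper bounds.* We estimate (2.4). Let $a=\sqrt{0.9}\,a_*$ and fix $a'\in(a,a_*)$. With high probability, $L\lesssim\ell$ and $H_*\le H_0-a'\sigma$. Then $V(\delta)\lesssim\ell^d\delta^{-d/2}$. So $L^d$ and the terms with $\delta>(a'-a)\sigma$ contribute at most a constant times (5.1).

For $\delta\le(a'-a)\sigma$, (2.2) shows that $\{\Delta\le\delta\}$ is contained in

$$\big\{t\ \big|\ |t|\le C\ell,\quad H(t)\le H_0-a\sigma,\quad|s(t)|\le C\sqrt\delta\big\}.$$

The value $H(t)$ is determined by $(X,w)$. By Lemma 4.2 and (4.7), this set therefore has expected volume at most

$$C\ell^d\delta^{d/2}\big(\ell^{d/2-0.9d+o(1)}+1/n\big)=\delta^{d/2}\ell^{0.6d+o(1)}.$$

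Only $O(\ell^{d/2})$ values of $\delta$ occur over the whole range of $\epsilon$. By Markov's inequality, their total contribution is at most $\ell^{1.2d}\le\ell^d\sigma^{-d/2}$ with high probability. These terms appear in (2.4) only when $\epsilon\lesssim\sigma$. Lemma 2.2 now gives all three upper bounds.

*Lower bound for OAM.* Assume (4.8). At the vertex $t$ of $T_0$ with $t_j=dR$, we have

$$f_j(x^j)\le e^{-dR}h(e^t)\lesssim e^{-dR}e^{H_*}.$$

Hence $\bar\xi_j\gtrsim e^{dR}$ for every $j$.

Let $t\in\frac12T_0$ and $\delta=\Delta(t)+2\epsilon'$, so that $\delta\lesssim\sigma+\epsilon$. The coordinates of $t$ lie in $[-R/2,dR/2]$. Thus $\xi=e^{-\delta}e^t$ belongs to $\Xi_0$ for large $n$, and $h(\xi)=pe^{H_*-2\epsilon'}$.

When OAM stops, $h\ge pe^{H_*-\epsilon'}$ throughout its current polytope. So some cut $k$ excludes $\xi$, which means $D(t-t^k)<\delta$. Balls of radius $C\sqrt{\sigma+\epsilon}$ about the points $t^k$ therefore cover $\frac12T_0$. Comparing volumes gives (5.1) as a lower bound, up to a constant.

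*Lower bound for certificates.* For $t\in\frac12T_0$, put $y=e^{H_*-2\epsilon'}e^{-t}$. Then $\prod_jy_j<(1-\epsilon)F^*$, so every $\epsilon$-certificate meets the convex cone

$$\mathcal C=\{\xi\ge0\mid h(\xi)>\xi\cdot y\}.$$

This cone contains $e^t$. If $e^{t'}\in\mathcal C$ with $t'\in T_0$, then $D(t'-t)<\Delta(t')+2\epsilon'$, and so

$$|t'-t|\lesssim\sqrt{\sigma+\epsilon}. \tag{5.2}$$

Take any $\xi\in\mathcal C$, and consider the segment from $e^t$ to $\xi$ without its endpoint $\xi$. Normalizing to product one and taking logarithms turns it into a continuous path in $T$ starting at $t$. The path obeys (5.2) while it is in $T_0$. Since $t$ is at distance at least $R/2$ from $T\setminus T_0$, the path never leaves $T_0$.

It follows that $\xi>0$ and that $t'=\log(\xi/g(\xi))$ satisfies (5.2). Thus a certificate also gives a cover of $\frac12T_0$ by balls of radius $C\sqrt{\sigma+\epsilon}$, and the same comparison of volumes applies. The lower bound for SUB follows because its weights form a certificate. □

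For $\epsilon\ge\sigma$, the order (5.1) equals the bound $L^d\epsilon^{-d/2}$ that Lemma 2.2 gives without any randomness. In this range the test problems are, up to a constant, as hard for OAM as any instance of (1.1) with the same $L$. Their cut counts grow slowly because $L\asymp\log n$. For the smaller tolerances in Theorem 5.3, the count has order

$$(\log n)^{5(p-1)/4}\big/(\log\log n)^{(p-1)/4},$$

which is below the expected number of local minima.

These results are asymptotic and do not predict the individual entries of the tables in [14], where $n\le180$ and $\epsilon=10^{-5}$. Our upper bounds for OAM count its cuts, not the vertices it generates. The matching bound on subproblems is proved for SUB.
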